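# A Direct Proof of the Lipschitzian Stability Criterion for Variational Inequalities over Generalized Polyhedra in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parametric variational inequalities in a reflexive Banach space over a set given by finitely many linear inequalities and a linear equation with a closed-range operator. The base mapping is assumed strictly differentiable at the reference point, with surjective derivative in the parameter. We give a short proof of the characterization of the Lipschitz-like property of the solution map due to Ban, Mordukhovich and Song. The proof rests on convex separation and one application of Ekeland's principle, and it uses no generalized differentiation. It also gives the exact Lipschitzian bound for every Banach parameter space, requires no linear independence of the constraints, and shows that kernel well-posedness is necessary. Two items in the original statement, a normalization and a reformulation of the criterion, are false as printed and are corrected here.

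**Keywords:** parametric variational inequalities, generalized polyhedra, reflexive Banach spaces, Lipschitz-like property, exact Lipschitzian bound, critical cones

## 1 Introduction

Since the work of Robinson [16], the stability of variational inequalities has commonly been studied through solution maps of the form

$$S(p):=\{x\in X\mid 0\in f(p,x)+N(x;\Theta)\}.\tag{1.1}$$

Here $f\colon Z\times X\to X^*$, and $N(x;\Theta)$ is the normal cone of convex analysis, empty for $x\notin\Theta$. We deal with the *generalized polyhedron*

$$\Theta:=\{x\in X\mid Ax=b,\ \langle x_i^*,x\rangle\le c_i\ \text{ for } i\in I\},\tag{1.2}$$

where $I$ is finite and $A\colon X\to Y$ is a bounded linear operator with closed range. Throughout, $X$ is a reflexive Banach space, $Y$ and $Z$ are Banach spaces, and $f$ is strictly differentiable at $(\bar p,\bar x)\in\operatorname{gph}S$ with $\nabla_pf(\bar p,\bar x)$ surjective. The problem is to decide from the data whether $S$ is Lipschitz-like around $(\bar p,\bar x)$, and with which modulus.

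In $\mathbb R^n$ the Lipschitz-like property is characterized by the critical face condition of Dontchev and Rockafellar [7]. Their proof combines linearization, the reduction lemma for polyhedra, and the Mordukhovich coderivative criterion. Dontchev, Quincampoix and Zlateva [6] obtained a primal condition from the Aubin criterion, and Ioffe [13] rederived the finite-dimensional theory from polyhedral geometry and general regularity theory. Henrion, Mordukhovich and Nam [12] treated ordinary polyhedra in reflexive spaces.

For the sets (1.2) the result is due to Ban, Mordukhovich and Song [2]. Their Theorem 5.3 gives a criterion and the exact bound when $\dim Z<\infty$. Their Theorem 5.7 gives a criterion and a lower estimate of the bound for reflexive $Z$, assuming linear independence, a qualification condition, and kernel well-posedness. The proof computes the coderivative of $S$, verifies coderivative normality and partial sequential normal compactness, and applies [15, Theorem 4.10].

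Our goal is to prove these two theorems directly from the definition of the Lipschitz-like property. Each of the approaches above passes through a general regularity criterion for set-valued mappings. The neighborhood versions of such criteria, which could shorten the argument of [2], rest in turn on nonconvex calculus or on smooth norms [5, 15]. We need no such criterion and no linearization theorem. We minimize the residual of (1.1) by Ekeland's principle and apply convex separation twice, once in the normal vector and once in the decision variable. The two resulting multipliers may differ. The key observation is that a small quadratic change of the norm forces them to agree on the finitely many functionals $x_i^*$, and this is enough.

Several ingredients are borrowed. Applying Ekeland's principle to a residual is a standard method of regularity theory [1, 14]. The change of norm is a finite version of Clarkson's strictly convex renorming [3]. Section 3 reproves the parts we need of the reduction and critical cone lemmas [8, Lemmas 2E.4 and 4H.2]; see also [11]. A quantity like our constant $\kappa$ appears, for pointwise subdifferentials in $L^2$, in [4].

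We correct two points in the statements of [2], whose numbering we take from the research report. Its formulas for the Lipschitzian bound must be normalized by $\|x^*\|\le1$, and its condition (5.5) is a sufficient form of the criterion but not an equivalent one. Example 5.4 refutes both printed versions. All other assertions of the two theorems are proved below, under weaker assumptions.

Section 2 fixes the notation and the classical tools. Section 3 describes the normal cone mapping near a point of its graph. Section 4 computes the exact Lipschitzian bound, and Section 5 deduces the stability criteria.

## 2 Preliminaries from Convex and Variational Analysis

We write $B(X)$ for the closed unit ball, $B_\rho(x)$ for the closed ball of radius $\rho$ about $x$, and $C^\circ\subset X^*$ for the polar of a cone $C\subset X$. The convex conic hull is denoted by $\operatorname{pos}$, with $\operatorname{pos}\emptyset=\operatorname{span}\emptyset=\{0\}$.

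The map $S$ is *Lipschitz-like* around $(\bar p,\bar x)$ with modulus $\ell\ge0$ if there are neighborhoods $U$ of $\bar p$ and $V$ of $\bar x$ such that

$$S(p')\cap V\subset S(p)+\ell\|p-p'\|B(X)\quad\text{for all } p,p'\in U.$$

The infimum of these moduli is $\operatorname{lip}S(\bar p,\bar x)$, taken to be $\infty$ if there are none.

Put $E:=\ker A$, and let $I(x):=\{i\in I\mid\langle x_i^*,x\rangle=c_i\}$ for $x\in\Theta$. For $P\subset Q\subset I$ define

$$\begin{aligned}C_{Q,P}&:=\{h\in E\mid\langle x_i^*,h\rangle\le0\ \text{ for } i\in Q,\ \ \langle x_i^*,h\rangle=0\ \text{ for } i\in P\},\\ N_P&:=A^*(Y^*)+\operatorname{pos}\{x_i^*\mid i\in P\}.\end{aligned}$$

The classical Farkas lemma says that a functional which is nonpositive wherever finitely many given functionals are nonpositive is a nonnegative combination of them. Applying it on $E$, and using $E^\perp=A^*(Y^*)$ from the closed range theorem, we get

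$$C_{Q,P}^\circ=N_Q+\operatorname{span}\{x_i^*\mid i\in P\},\qquad N(x;\Theta)=N_{I(x)}\quad\text{for } x\in\Theta.\tag{2.1}$$

In particular, each $N_P=C_{P,\emptyset}^\circ$ is closed. In [2] the cones $C_{Q,P}$ and $C^\circ_{Q,P}$ are written as $B_{Q,P}\cap\ker A$ and $A^*(Y^*)+A_{Q,P}$.

Set $G:=\nabla_pf(\bar p,\bar x)$, $H:=\nabla_xf(\bar p,\bar x)$ and $\bar x^*:=-f(\bar p,\bar x)$. Strict differentiability means that for each $\varepsilon>0$ the inequality

$$\|f(p,x)-f(p',x')-G(p-p')-H(x-x')\|\le\varepsilon\big(\|p-p'\|+\|x-x'\|\big)\tag{2.2}$$

holds on some neighborhood of $(\bar p,\bar x)$. In particular, $f$ is continuous there. By the open mapping theorem there is $m>0$ such that every $y\in X^*$ equals $Gz$ for some $z$ with $\|z\|\le m\|y\|$. Consequently,

$$\|u\|\le m\|G^*u\|\quad\text{for all } u\in X.\tag{2.3}$$

We use Ekeland's principle [9] in the following form.

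**Theorem 2.1 (Ekeland's variational principle).** *Let $(\Omega,d)$ be a complete metric space, let $\psi\colon\Omega\to[0,\infty)$ be lower semicontinuous, and let $x'\in\Omega$ and $\alpha>0$. Then there is $x\in\Omega$ such that*

$$\psi(x)+\alpha d(x,x')\le\psi(x')\quad\text{and}\quad\psi(x)\le\psi(\xi)+\alpha d(\xi,x)\ \text{ for all }\xi\in\Omega.$$

The next two lemmas are classical. The first is the iteration of Graves [10], and the second is a form of the Hahn–Banach theorem.

**Lemma 2.2 (solving for the parameter).** *For every $(x,v)$ close enough to $(\bar x,\bar x^*)$ there is $p$ with $f(p,x)+v=0$ and $\|p-\bar p\|\le2m\|f(\bar p,x)+v\|$.*

**Proof.** Start from $p_0:=\bar p$. Given $p_k$, put $y_k:=f(p_k,x)+v$ and $p_{k+1}:=p_k-z_k$, where $Gz_k=y_k$ and $\|z_k\|\le m\|y_k\|$. Use (2.2) with $\varepsilon=1/(2m)$. Since $y_0$ is small, induction gives $\|p_k-\bar p\|\le2m\|y_0\|$ and $\|y_k\|\le2^{-k}\|y_0\|$. The sequence $(p_k)$ converges to the required point. △

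**Lemma 2.3 (multipliers for a minimal residual).** *Let $M$ be a linear map from a normed space $(W,\|\cdot\|)$ to a normed space $(R,|\cdot|)$. Let $D\subset W$ be convex with $0\in D$, let $\alpha\ge0$, and let $r\in R\setminus\{0\}$ satisfy*

$$|r|\le|r-Mh|+\alpha\|h\|\quad\text{for all } h\in D.$$

*Then there is $u\in R^*$ of norm one such that $\langle r,u\rangle=|r|$ and $\langle Mh,u\rangle\le\alpha\|h\|$ for all $h\in D$.*

**Proof.** The open convex cone $\{(y,t)\mid |y|<t\}$ does not meet the convex set $\{(r-Mh,t)\mid h\in D,\ t\le|r|-\alpha\|h\|\}$. Hence there is $(u,\beta)\ne0$ with $\langle y,u\rangle\le\beta t$ on the first set and $\langle y,u\rangle\ge\beta t$ on the second. The first inequality gives $\|u\|\le\beta$, so we may take $\beta=1$. The second then gives $\langle r-Mh,u\rangle\ge|r|-\alpha\|h\|$ on $D$. Taking $h=0$ shows that $\langle r,u\rangle=|r|$, and the other assertions follow. △

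## 3 Local Structure of Normal Cone Mappings to Generalized Polyhedra

Let $\mathcal F:=N(\cdot;\Theta)$ and $P\subset Q\subset I$. We say that $(x,v)$ has *type* $(Q,P)$ if

$$x\in\Theta,\qquad I(x)=Q,\qquad v\in A^*(Y^*)+\sum_{i\in P}\lambda_ix_i^*\ \text{ with all }\lambda_i>0.$$

By (2.1), the points having at least one type are exactly those of $\operatorname{gph}\mathcal F$. At a point of type $(Q,P)$ we have

$$C_{Q,P}=\{h\in C_{Q,\emptyset}\mid\langle v,h\rangle=0\},\tag{3.1}$$

so $C_{Q,P}$ is the critical cone at that point.

Call $(Q,P)$ *admissible* if

$$P\subset Q\subset I(\bar x),\qquad Q=I(x)\ \text{ for some } x\in\Theta,\qquad \bar x^*\in N_P.$$

Let $\mathcal C$ be the finite family of cones $C_{Q,P}$ with $(Q,P)$ admissible.

These are the pairs used in [2], where $Q$ is written as the set $I_M$ of indices active on all of a nonempty face $M$. Indeed, $I(x)=I_M$ for the face $M=\{\xi\in\Theta\mid I(\xi)\supset I(x)\}$. Conversely, given $M$, choose finitely many of its points so that each constraint outside $I_M$ is slack at one of them. Their average $x$ has $I(x)=I_M$.

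Both propositions below come from one observation. Inactive constraints stay inactive under small perturbations, and the cones $N_P$ are closed and finite in number. Thus, for fixed $(x,v)\in\operatorname{gph}\mathcal F$, all sufficiently close $(x',v')\in\operatorname{gph}\mathcal F$ satisfy

$$I(x')\subset I(x)\quad\text{and}\quad\big[v'\in N_P\Longrightarrow v\in N_P\big]\ \text{ for every } P\subset I.\tag{3.2}$$

**Proposition 3.1 (types near the reference point).**

**(a)** *Every type of a point sufficiently close to $(\bar x,\bar x^*)$ is admissible.*

**(b)** *Every admissible pair is a type of points arbitrarily close to $(\bar x,\bar x^*)$.*

**Proof.** Assertion (a) is (3.2) at $(\bar x,\bar x^*)$. For (b), take $\tilde x\in\Theta$ with $I(\tilde x)=Q$. Then $\big(\bar x+t(\tilde x-\bar x),\ \bar x^*+t\sum_{i\in P}x_i^*\big)$ has type $(Q,P)$ for $0<t\le1$. △

**Proposition 3.2 (displacements along the graph).** *Let $(x,v)$ have type $(Q,P)$, and put $C:=C_{Q,P}$.*

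**(a)** *We have $v\in N(x+h;\Theta)$ for all $h\in C$ of sufficiently small norm.*

**(b)** *We have $x'-x\in C$ and $v'-v\in C^\circ$ for all $(x',v')\in\operatorname{gph}\mathcal F$ sufficiently close to $(x,v)$.*

**Proof.** For small $h\in C$ we have $x+h\in\Theta$ and $P\subset I(x+h)$, which gives (a).

In (b), property (3.2) gives $I(x')\subset Q$ and $v\in N_{I(x')}$. The constraints in $I(x')$ are active at both $x$ and $x'$, so $\langle v,x'-x\rangle=0$. Since $x'-x\in C_{Q,\emptyset}$, formula (3.1) yields $x'-x\in C$. Finally, $v'\in N_Q\subset C^\circ$, while $v$ vanishes on $C$. △

## 4 Exact Lipschitzian Bounds of Solution Maps

For $C\in\mathcal C$ and $u\in X$ put

$$\sigma_C(u):=\sup\{\langle Hh,u\rangle\mid h\in C,\ \|h\|\le1\},$$

and define

$$\kappa:=\sup\{\|G^*u\|\mid C\in\mathcal C,\ u\in C,\ \sigma_C(u)\le1\}\in[0,\infty].$$

By homogeneity, a number $\ell\in[0,\infty)$ satisfies $\kappa\le\ell$ if and only if

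$$\|G^*u\|\le\ell\,\sigma_C(u)\quad\text{whenever } u\in C\in\mathcal C.\tag{4.1}$$

**Theorem 4.1 (computing the exact Lipschitzian bound).** *Let $X$ be reflexive, let $A$ have closed range, and let $f$ be strictly differentiable at $(\bar p,\bar x)\in\operatorname{gph}S$ with $G$ surjective. Then*

$$\operatorname{lip}S(\bar p,\bar x)=\kappa.$$

**Proof.** *Lower estimate.* Let $S$ be Lipschitz-like with modulus $\ell$. Fix $C=C_{Q,P}$ with $(Q,P)$ admissible, and take $u\in C$, $z\in B(Z)$ and $\varepsilon>0$. By Proposition 3.1(b) and Lemma 2.2, there are points $(p,x)$ arbitrarily close to $(\bar p,\bar x)$ such that $(x,v)$ has type $(Q,P)$ for $v:=-f(p,x)$. Choose one in the interior of the neighborhoods on which (2.2) and the Lipschitz-like property hold.

Since $x\in S(p)$, for small $t>0$ there is $x_t\in S(p-tz)$ with $\|x_t-x\|\le\ell t$. Put $v_t:=-f(p-tz,x_t)$, so that $v_t\to v$ as $t\downarrow0$. For small $t$, Proposition 3.2(b) gives $x_t-x\in C$ and $v_t-v\in C^\circ$. By (2.2),

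$$\begin{aligned}0\ge\langle v_t-v,u\rangle&\ge t\langle Gz,u\rangle-\langle H(x_t-x),u\rangle-\varepsilon(1+\ell)t\|u\|\\&\ge t\big[\langle Gz,u\rangle-\ell\sigma_C(u)-\varepsilon(1+\ell)\|u\|\big].\end{aligned}$$

As $\varepsilon$ and $z$ are arbitrary, (4.1) holds. Hence $\kappa\le\operatorname{lip}S(\bar p,\bar x)$.

*Upper estimate.* Let $\kappa<\infty$. We may assume that $A=0$. Indeed, $\Theta\subset\bar x+E$, so the variational inequality involves only the restrictions of $f(p,x)$ and $x_i^*$ to $E$. Translate $\bar x$ to the origin and replace $X$ by the reflexive space $E$. The map $z\mapsto Gz|_E$ is onto $E^*$ by the Hahn–Banach theorem. Since $A^*(Y^*)=E^\perp$, the admissible pairs do not change, and neither does $\kappa$.

Choose $\alpha,\eta>0$ with

$$(1+\eta)(\alpha+\eta)\kappa<1.\tag{4.2}$$

**Step 1: a change of norm.** By (2.3), for small $\delta>0$ the formula

$$n(u):=\Big(\|G^*u\|^2+\delta\sum_{i\in I}\langle x_i^*,u\rangle^2\Big)^{1/2}$$

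defines an equivalent norm on $X$ with $\|G^*u\|\le n(u)\le(1+\eta)\|G^*u\|$. Let $|\cdot|$ be the dual norm on $X^*$. Then $|Gz|\le\|z\|$, and by reflexivity the dual of $(X^*,|\cdot|)$ is $(X,n)$. Fix $\rho>0$ so that (2.2) holds on $B_\rho(\bar p)\times B_\rho(\bar x)$ with $\varepsilon=\eta$ and with $|\cdot|$ on the left-hand side.

**Step 2: minimizing the residual.** Take $p,p'$ near $\bar p$ and $x'\in S(p')$ near $\bar x$. On $\Omega:=\Theta\cap B_\rho(\bar x)$ define

$$\psi(\xi):=\min\{|f(p,\xi)+w|\mid w\in N(\xi;\Theta)\}.$$

The minimum is attained because $N(\xi;\Theta)$ is a closed subset of a finite-dimensional space. The function $\psi$ is lower semicontinuous because $f(p,\cdot)$ is continuous and $N(\xi';\Theta)\subset N(\xi;\Theta)$ for $\xi'$ near $\xi$. Moreover,

$$\psi(x')\le|f(p,x')-f(p',x')|\le(1+\eta)\|p-p'\|.$$

Let $x$ be given by Theorem 2.1, let $v\in N(x;\Theta)$ attain the minimum in $\psi(x)$, and put $r:=-f(p,x)-v$. Then

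$$|r|+\alpha\|x-x'\|\le(1+\eta)\|p-p'\|.\tag{4.3}$$

This estimate shows that $(x,v)\to(\bar x,\bar x^*)$ as $(p,p',x')\to(\bar p,\bar p,\bar x)$, regardless of the choices made. By Proposition 3.1(a), for $p,p'$ and $x'$ in suitable fixed neighborhoods we have $\|x-\bar x\|<\rho$, and $(x,v)$ has an admissible type $(Q,P)$. Put $C:=C_{Q,P}$. We claim that $r=0$. Suppose not.

**Step 3: two multipliers.** By the choice of $v$, we have $|r|\le|r-k|$ for all $k\in N_Q-v$. Lemma 2.3, with the identity map and constant $0$, gives $u'\in X$ such that

$$n(u')=1,\qquad\langle r,u'\rangle=|r|,\qquad\langle k,u'\rangle\le0\ \text{ for all } k\in N_Q-v.$$

The set $N_Q-v$ contains $x_i^*$ for $i\in Q$ and $-\lambda_ix_i^*$ for $i\in P$. Hence $u'\in C$.

Next, for small $h\in C$ we have $x+h\in\Omega$ and $v\in N(x+h;\Theta)$ by Proposition 3.2(a). The second inequality of Theorem 2.1 gives

$$|r|\le|f(p,x+h)+v|+\alpha\|h\|\le|r-Hh|+(\alpha+\eta)\|h\|.$$

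Lemma 2.3, with $M=H$ and $D$ the intersection of $C$ with a small ball, gives $u\in X$ such that

$$n(u)=1,\qquad\langle r,u\rangle=|r|,\qquad\sigma_C(u)\le\alpha+\eta.$$

**Step 4: comparing the multipliers.** The midpoint $w:=(u+u')/2$ satisfies $\langle r,w\rangle=|r|>0$, so $n(w)\ge1$. On the other hand, convexity of $\|G^*\cdot\|^2$ and the parallelogram identity in $\mathbb R$ give

$$n(w)^2\le1-\frac\delta4\sum_{i\in I}\langle x_i^*,u-u'\rangle^2.$$

Thus $\langle x_i^*,u\rangle=\langle x_i^*,u'\rangle$ for all $i\in I$. Since $A=0$, these numbers determine membership in $C$, and so $u\in C$. Now (4.1) with $\ell=\kappa$ yields

$$1=n(u)\le(1+\eta)\|G^*u\|\le(1+\eta)(\alpha+\eta)\kappa,$$

which contradicts (4.2).

Therefore $r=0$, that is, $x\in S(p)$. By (4.3), $S$ is Lipschitz-like with modulus $(1+\eta)/\alpha$. Letting $\eta\downarrow0$ and then $1/\alpha\downarrow\kappa$ completes the proof. △

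## 5 Criteria for Robust Stability over Generalized Polyhedra

It remains to express Theorem 4.1 in the terms of [2]. Fix an index set $J$ of positive multipliers, meaning that $(\bar x,\bar x^*)$ has type $(I(\bar x),J)$, and put

$$L:=\{u\in E\mid\langle x_j^*,u\rangle=0\ \text{ for } j\in J\}.$$

We first note that

$$C\subset L\quad\text{for every } C\in\mathcal C.\tag{5.1}$$

To see this, observe that if $h\in C_{J,\emptyset}$ and $\langle\bar x^*,h\rangle=0$, then $h\in L$, because the multipliers are positive. Let $(Q,P)$ be admissible with $Q=I(x)$. Since $\bar x^*\in N_P$, the observation applies to $h=x-\bar x$ and gives $J\subset Q$. It then applies to every $h\in C_{Q,P}$.

The following notion is that of [2, Definition 5.4], which extends one from [12].

**Definition 5.1 (kernel well-posedness).** *The variational inequality is* kernel well-posed *at $(\bar p,\bar x)$ if every weakly null sequence $(u_k)\subset L$ with $\|(H^*u_k)|_E\|\to0$ converges to zero in norm.*

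For $u\in X$, let $I_0(u)$ and $I_>(u)$ consist of those $i\in I(\bar x)$ for which $\langle x_i^*,u\rangle$ is zero and positive, respectively. Put

$$K(u):=A^*(Y^*)+\operatorname{pos}\{x_i^*\mid i\in I_>(u)\}+\operatorname{span}\{x_i^*\mid i\in I_0(u)\}.$$

**Theorem 5.2 (characterization of Lipschitzian stability).** *Under the assumptions of Theorem 4.1 the following hold.*

**(i)** *The map $S$ is Lipschitz-like around $(\bar p,\bar x)$ if and only if the variational inequality is kernel well-posed at this point and*

$$\big[-u\in C,\ -H^*u\in C^\circ\big]\Longrightarrow u=0\quad\text{for every } C\in\mathcal C.\tag{5.2}$$

*Kernel well-posedness is automatic if $\dim Z<\infty$. For every Banach space $Z$,*

$$\operatorname{lip}S(\bar p,\bar x)=\sup\big\{\|G^*u\|\ \big|\ C\in\mathcal C,\ -u\in C,\ -x^*-H^*u\in C^\circ,\ \|x^*\|\le1\big\}.\tag{5.3}$$

**(ii)** *Suppose also that the elements $x_i^*$, $i\in I(\bar x)$, are linearly independent and that their span meets $E^\perp$ only at zero. Then (5.2) is equivalent to*

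$$\big[u\in L,\ -H^*u\in K(u)\big]\Longrightarrow u=0,\tag{5.4}$$

*and*

$$\operatorname{lip}S(\bar p,\bar x)=\sup\big\{\|G^*u\|\ \big|\ u\in L,\ -x^*-H^*u\in K(u),\ \|x^*\|\le1\big\}.\tag{5.5}$$

**Proof.** For $s\ge0$, the set $C^\circ+sB(X^*)$ is convex and weakly closed. Its support function equals $s\|\cdot\|$ on $C$ and $\infty$ elsewhere. By separation,

$$\sigma_C(u)\le s\iff H^*u\in C^\circ+sB(X^*).\tag{5.6}$$

Replace $u$ by $-u$. With $s=1$, this turns Theorem 4.1 into (5.3). With $s=0$, it shows that (5.2) says precisely that $\sigma_C(u)>0$ for all nonzero $u\in C\in\mathcal C$. If $\dim Z<\infty$, then $X^*=G(Z)$ is finite-dimensional, so kernel well-posedness holds.

To prove *sufficiency* in (i), assume both conditions and suppose that $\kappa=\infty$. Since $\mathcal C$ is finite, some $C\in\mathcal C$ contains unit vectors $u_k$ with $\sigma_C(u_k)\to0$. Pass to a subsequence converging weakly to some $u\in C$. The function $\sigma_C$ is weakly lower semicontinuous, so $\sigma_C(u)=0$, and hence $u=0$.

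By (5.6) there are $w_k\in C^\circ$ with $\|H^*u_k-w_k\|\to0$. The restrictions $w_k|_E$ are weakly null, and by (2.1) they lie in the finite-dimensional space $\operatorname{span}\{x_i^*|_E\mid i\in I\}$. Hence they tend to zero in norm, and so do the restrictions $(H^*u_k)|_E$. In view of (5.1), this contradicts kernel well-posedness.

To prove *necessity*, let $\kappa<\infty$. By (2.3) and (4.1), we have $\|u\|\le m\kappa\,\sigma_C(u)$ for $u\in C\in\mathcal C$, which gives (5.2). Now let $(u_k)$ be as in Definition 5.1. The cone $C_0:=C_{I(\bar x),I(\bar x)}$ belongs to $\mathcal C$ and is a closed subspace of finite codimension in $E$. The images of $u_k$ in $E/C_0$ therefore tend to zero in norm, so there are $u_k'\in C_0$ with $\|u_k-u_k'\|\to0$. Then

$$\|u_k'\|\le m\kappa\,\sigma_{C_0}(u_k')\le m\kappa\big(\|(H^*u_k)|_E\|+\|H\|\,\|u_k-u_k'\|\big)\to0.$$

Thus $\|u_k\|\to0$, and (i) is proved.

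Under the assumptions of (ii), the restrictions $x_i^*|_E$, $i\in I(\bar x)$, are linearly independent. Given $Q\subset I(\bar x)$, we can therefore choose $h\in E$ with $\langle x_i^*,h\rangle=0$ on $Q$ and $\langle x_i^*,h\rangle=-1$ on $I(\bar x)\setminus Q$. For small $t>0$ we get $\bar x+th\in\Theta$ and $I(\bar x+th)=Q$. The multipliers of $\bar x^*$ are also unique, so for $P\subset I(\bar x)$ we have $\bar x^*\in N_P$ exactly when $J\subset P$. Hence the admissible pairs are those with $J\subset P\subset Q\subset I(\bar x)$.

For such a pair, the inclusion $-u\in C_{Q,P}$ means that

$$u\in E,\qquad P\subset I_0(u),\qquad Q\subset I_0(u)\cup I_>(u).$$

An admissible pair with these properties exists if and only if $u\in L$. In that case the largest one is $\big(I_0(u)\cup I_>(u),\,I_0(u)\big)$. By (2.1), its polar cone is $K(u)$ and contains the polar cones of all the others. Thus (5.2) and (5.3) become (5.4) and (5.5). △

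**Remark 5.3 (the coderivative domain).** In [2], part (ii) is stated with $\operatorname{dom}D^*\mathcal F(\bar x,\bar x^*)$ in place of $L$. Section 3 shows that these sets coincide.

Let $(x,v)$ have type $(Q,P)$, and put $C:=C_{Q,P}$. By Proposition 3.2(b), the set $\operatorname{gph}\mathcal F-(x,v)$ is contained in $C\times C^\circ$ near the origin. Given $h\in C$ and $k\in C^\circ$, it contains $(th,0)$ and $(0,tk)$ for small $t>0$, by Proposition 3.2(a), formula (2.1), and the positivity of the $\lambda_i$. So the Fréchet normal cone to the graph at $(x,v)$ is $C^\circ\times C$.

These cones are weakly closed and finite in number. Proposition 3.1 therefore identifies the limiting normal cone at $(\bar x,\bar x^*)$ as $\bigcup_{C\in\mathcal C}(C^\circ\times C)$. The coderivative domain is thus $-\bigcup_{C\in\mathcal C}C$, which equals $L$ in case (ii).

Theorem 5.2 consequently contains Theorems 5.3 and 5.7 of [2], with equality in place of the lower estimate in the latter, subject to two corrections.

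First, the formulas [2, (5.3), (5.6), (5.20)] are printed with the constraint $\|H^*u+x^*\|\le1$. The coderivative norm from which they are derived calls for $\|x^*\|\le1$, as in (5.3) and (5.5) above.

Second, [2, (5.5)] asserts that our condition (5.4) is equivalent to

$$\big[u\in L,\ -H^*u\in A^*(Y^*)+\operatorname{span}\{x_i^*\mid i\in I(\bar x)\}\big]\Longrightarrow u=0.\tag{5.7}$$

The subspace in (5.7) contains $K(u)$, and it equals $K(u)$ for $u\in L$ when $J=I(\bar x)$. So (5.7) implies (5.4), and the two are equivalent when $J=I(\bar x)$. The next example shows that both corrections are needed.

**Example 5.4 (failure of the printed variants).** Let $X=Z=\mathbb R$, $A=0$, $\Theta=\{x\mid-x\le0\}$, $f(p,x)=p+x$ and $(\bar p,\bar x)=(0,0)$. The assumptions of Theorem 5.2(ii) hold. Since $S(p)=\{\max(-p,0)\}$, we have $\operatorname{lip}S(0,0)=1$.

Here $J=\emptyset$ and $L=\mathbb R$, and the active constraint spans $\mathbb R$. Every $u$ satisfies the premise of (5.7), so (5.7) fails. Furthermore, the pair $(\emptyset,\emptyset)$ is admissible, and for every $u>0$ the choice $x^*=-u$ gives $H^*u+x^*=0$. With the printed normalization, the suprema in (5.3) and (5.5) would therefore be infinite.

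We finish with a version of [2, Corollary 5.8] that needs neither the assumptions of Theorem 5.2(ii) nor the equality $J=I(\bar x)$.

**Corollary 5.5 (Lipschitzian stability under coercivity).** *Under the assumptions of Theorem 4.1, suppose that $\langle Hu,u\rangle\ge\mu\|u\|^2$ for some $\mu>0$ and all $u\in L$. Then $S$ is Lipschitz-like around $(\bar p,\bar x)$, and $\operatorname{lip}S(\bar p,\bar x)\le\|G\|/\mu$.*

**Proof.** For nonzero $u\in C\in\mathcal C$, inclusion (5.1) and the choice $h=u/\|u\|$ give $\sigma_C(u)\ge\mu\|u\|$. Hence (4.1) holds with $\ell=\|G\|/\mu$, and Theorem 4.1 applies. △

## References

[1] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[2] L. Ban, B.S. Mordukhovich and W. Song, *Lipschitzian stability of parametric variational inequalities over generalized polyhedra in Banach spaces*, Research Report 2010 #11, Department of Mathematics, Wayne State University; journal version in Nonlinear Anal., 74 (2011), 441–461.

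[3] J.A. Clarkson, *Uniformly convex spaces*, Trans. Amer. Math. Soc., 40 (1936), 396–414.

[4] C. Clason and T. Valkonen, *Stability of saddle points via explicit coderivatives of pointwise subdifferentials*, arXiv:1509.06582.

[5] C. Clason and T. Valkonen, *Introduction to Nonsmooth Analysis and Optimization*, arXiv:2001.00216.

[6] A.L. Dontchev, M. Quincampoix and N. Zlateva, *Aubin criterion for metric regularity*, J. Convex Anal., 13 (2006), 281–297.

[7] A.L. Dontchev and R.T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim., 6 (1996), 1087–1105.

[8] A.L. Dontchev and R.T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

[9] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), 324–353.

[10] L.M. Graves, *Some mapping theorems*, Duke Math. J., 17 (1950), 111–114.

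[11] N.T.V. Hang, W. Jung and M.E. Sarabi, *Role of subgradients in variational analysis of polyhedral functions*, arXiv:2207.07470.

[12] R. Henrion, B.S. Mordukhovich and N.M. Nam, *Second-order analysis of polyhedral systems in finite and infinite dimensions with applications to robust stability of variational inequalities*, SIAM J. Optim., 20 (2010), 2199–2227.

[13] A.D. Ioffe, *Polyhedrality, complementarity and regularity with applications to variational inequalities over polyhedral sets*, arXiv:1508.06607.

[14] A.D. Ioffe, *Metric regularity. Theory and applications – a survey*, arXiv:1505.07920.

[15] B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.

[16] S.M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), 43–62.
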